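# The Minimax Regret of Safe Cooperative Multi-Agent Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ agents that each play $K$ episodes of a linear MDP and must never violate an unknown per-step safety constraint. Once $MK$ exceeds a polynomial in the other parameters, the minimax regret is, up to logarithmic factors,
$$\sqrt{d\,d_rH^3MK}+\frac{\sigma H^2}{\Delta}\sqrt{d\,d_cMK}+HM\min\{K,dH\}.$$
Here $d$ is the dimension, $H$ the horizon, $\sigma$ the noise level of the safety signal, $\Delta$ the margin of a known safe action, and $d_r=\min\{d,\log|\mathcal A|\}$. We have $d_c=d_r$ if safety is required at the visited states, and $d_c\asymp\min\{d,\log(|\mathcal S||\mathcal A|)\}$ if it is required at all states. The two requirements can therefore differ in price by a factor $\sqrt d$. The rate is attained by Scale-LSVI, a polynomial-time algorithm that synchronizes $\tilde O(dH)$ times. For constant $\sigma$, it improves the leading term of Hsu and Pajic (2025) by a factor between $\sqrt d\,H$ and $dH$.

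**Keywords:** Reinforcement learning, Multi-agent, Safe exploration, Minimax regret

## 1. Introduction

Agents that learn in copies of one environment can reduce their regret by pooling data. In safety-critical tasks, the same data must also certify that every decision is safe. A loose certificate costs reward, because an uncertain agent has to fall back on a conservative action.

Optimistic least-squares value iteration (LSVI) is the standard approach in linear MDPs (Jin et al., 2020). Without constraints, its cooperative versions have leading regret $\tilde O(d^{3/2}H^2\sqrt{MK})$ (Dubey and Pentland, 2021; Min et al., 2023; Liang et al., 2026), and a single agent can achieve $\tilde O(d\sqrt{H^3K}+d^7H^8)$ (He et al., 2023). Amani et al. (2021) added per-step constraints. Roknilamouki et al. (2025) repaired their covering argument and proved $\tilde O((d^{3/2}+d/\Delta)H^2\sqrt K)$ for one agent with star-convex features. The closest work is Hsu and Pajic (2025), whose bound for $M$ safe agents is $\tilde O(\kappa d^{3/2}H^2\sqrt{MK})$ with $\kappa=1+2H/\Delta$.

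In the lower bounds of Pacchiano et al. (2021) and Shi et al. (2023), the margin enters only through a term that does not grow with $K$. Stradi et al. (2025) prove a $\sqrt K/\Delta$ bound for tabular problems with episode-wise constraints. This leaves a basic question: **How much regret do safety and parallel play each add, and can one algorithm pay no more than that?**

We answer it with Scale-LSVI (*Safe Cooperative And LayEred LSVI*) and matching lower bounds. Our contribution concerns the safety and parallelism terms, which add to the cost of learning the dynamics. The safety term grows as $\sqrt{d\,d_c}$, whereas it is at least linear in $d$ in the upper bounds above. Its dependence on $\log|\mathcal S|$ is unavoidable when policies must be safe at unvisited states. The parallelism term identifies the number of agents beyond which cooperation stops helping.

Several ingredients are borrowed. Separating data into accuracy levels is due to Auer (2002) and Chu et al. (2011), and He et al. (2021) use levels in linear MDPs. The variance weights, monotone envelope and decomposition around $V^*$ follow Azar et al. (2017), Zhou and Gu (2022) and He et al. (2023). Our lowest level is a safe form of reward-free exploration (Wang et al., 2020). Enlarging the bonus to offset mixing with the safe action comes from Pacchiano et al. (2021) and Amani et al. (2021). The main difficulty here is to keep the safety certificate independent of the exploration that feeds it while the safe set is still growing.

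**Notations** Write $[n]=\{1,\dots,n\}$, $N=MK$ and $\|\mathbf x\|_{\mathbf G}=\sqrt{\mathbf x^\top\mathbf G\mathbf x}$. Clipping to $[0,b]$ is $[\cdot]_{[0,b]}$. For a distribution $\rho$ over actions, $f(s,\rho)=\sum_a\rho(a)f(s,a)$. The mean and variance of $f(s')$ under $\mathbb P_h(\cdot|s,a)$ are $\mathbb P_hf(s,a)$ and $\mathbb V_hf(s,a)$. Tildes hide polylogarithmic factors in $d,H,N,1+\sigma,1/\Delta$ and $1/p$, but never in $|\mathcal S|$ or $|\mathcal A|$.

## 2. Problem Formulation

The agents act in independent copies of an MDP $(\mathcal S,\mathcal A,H,\mathbb P,r,c)$ with $2\le|\mathcal A|<\infty$. The transitions, the rewards $r_h\in[0,1]$ and the costs $c_h\in[0,1]$ are unknown.

In round $k\in[K]$, agent $m$ receives a state $s^k_{m,1}$, picks a randomized Markov policy $\pi^k_m$, and runs one episode. At each step it observes $r_h(s,a)$, a noisy cost $z=c_h(s,a)+\epsilon$, and the next state. The initial states are arbitrary and unknown, but fixed before play. Remark 4.12 treats adaptively chosen ones.

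**Safety Constraint** A distribution $\rho$ is *safe* at $(s,h)$ if $c_h(s,\rho)\le\vartheta$, where $\vartheta\le1$ is known. Let $\Pi^{\rm safe}$ be the set of policies that are safe at every $(s,h)$. Given a known set $\mathcal S_0\subseteq\mathcal S$, a run is *$\mathcal S_0$-safe* if
$$c_h\big(s,\pi^k_{m,h}(s)\big)\le\vartheta\quad\text{for all }m,k,h\text{ and all }s\in\mathcal S_0\cup\{s^k_{m,h}\}.$$
The cases $\mathcal S_0=\emptyset$ and $\mathcal S_0=\mathcal S$ are conditions (2.1) and (2.2) of Hsu and Pajic (2025). Set
$$d_r=\min\{d,\log_2|\mathcal A|\},\qquad d_c=\min\{d,\log_2(|\mathcal A|(1+|\mathcal S_0|))\}.$$

**Value Functions and Optimal Policies** Let $V^\pi_h$ be the value of $\pi$. An optimal policy $\pi^*\in\Pi^{\rm safe}$ satisfies $Q^*_h=r_h+\mathbb P_hV^*_{h+1}$ and $V^*_h(s)=\max_{\rho\text{ safe}}Q^*_h(s,\rho)$. All value functions vanish at step $H+1$. We measure
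$$\mathrm{Regret}(K)=\sum_{m=1}^M\sum_{k=1}^K\big[V^*_1(s^k_{m,1})-V_1^{\pi^k_m}(s^k_{m,1})\big].$$

## 3. Scale-LSVI

The algorithm has levels $\ell=0,\dots,L$ with thresholds $\delta_\ell$. Each level has a policy $\pi^\ell$ and an exploration value $U^\ell$, computed from the data held by the server.

> **Algorithm 1: Scale-LSVI**
>
> For round $k=1,\dots,K$:
> 1. Each agent $m$ finds the least $\ell<L$ with $U^\ell_1(s^k_{m,1})>\delta_\ell$. If there is none, it takes $\ell=L$.
> 2. If $\ell=0$, it labels the episode *planning*. Otherwise it labels it *planning* or *certification* by a fair coin.
> 3. It runs $\pi^\ell$, stores the labelled data with weights (3.1), and reports its counter $n_m^\ell$ if the counter changed.
> 4. For each $\ell$ with $\sum_mn^\ell_m\ge M$, all agents upload their level-$\ell$ data. After any upload, the server recomputes (3.3)–(3.5) and broadcasts the parameters.

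### 3.1. Algorithm Interpretation

Each level has a *planner* and a *certifier*. The planner looks for a safe policy whose uncertainty exceeds its estimated suboptimality. It uses its own planning data and the output of lower levels. The certifier estimates values and costs from the certification data and passes them upward only. Certification data therefore never influence how further data of the same level are collected, which permits a small confidence radius.

The planner also keeps a cost estimate of its own, so that its safe set can grow. That estimate has a large radius. However, the radius enters the regret multiplied by an envelope $D$, which level 0 makes small.

### 3.2. Instantiation in the Linear Function Class

**Definition 3.1 (Linear MDP; Jin et al., 2020; Amani et al., 2021)** For a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, we have $\mathbb P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$, $r_h=\langle\phi,\theta_h\rangle$ and $c_h=\langle\phi,\gamma_h\rangle$.

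**Assumption 3.2 (Safe action)** There are a known $\Delta>0$ and known actions $a_0(s)$ with $c_h(s,a_0(s))\le\vartheta-\Delta$ for all $s,h$.

Until Section 4.2, we multiply $c_h$, $z$ and $\vartheta$ by $H/\Delta$. Then $c_h\le c^{\max}$, where $c^{\max}(s,a)$ equals $\vartheta-H$ for $a=a_0(s)$ and $H/\Delta$ otherwise. For $c'\le c^{\max}$, define
$$\mathrm{LP}(q,c')(s)=\max\{q(s,\rho):c'(s,\rho)\le\vartheta\}.$$

**Proposition 3.3** *Given $s$ and $\rho$, let $x=(c'(s,\rho)-\vartheta)_+$ and $\alpha=x/(H+x)$. Then $\rho'=(1-\alpha)\rho+\alpha\mathbf 1_{a_0(s)}$ is feasible, and $\alpha H=(1-\alpha)x\le\min\{H,x\}$. Consequently:*

1. *If $q\in[0,H]$, then $\mathrm{LP}(q,c')(s)\ge q(s,\rho)-\min\{H,x\}$.*
2. *In sup norm, $\mathrm{LP}$ is $1$-Lipschitz in $q$ and $(2\|q\|_\infty/H)$-Lipschitz in $c'$.*

*Proof.* We have $c'(s,\rho')\le(1-\alpha)(\vartheta+x)+\alpha(\vartheta-H)=\vartheta$. Replacing $\rho$ by $\rho'$ changes the objective by at most $\alpha$ times the range of $q$, which gives both claims. ∎

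The second claim plays the role of the covering argument of Roknilamouki et al. (2025).

**Parameters** For a large absolute constant $C_0$ and $p\in(0,1)$, let
$$\iota=\log\frac{4dHN(1+\sigma)}{p\Delta},\quad\Gamma=C_0d^2\iota,\quad\beta=C_0\sqrt{d_r\iota},\quad\psi^2=H+\frac{H^2\sigma^2d_c}{\Delta^2d_r},\quad R=42H^2,$$
$$\lambda=\frac1{d(R+H/\Delta)^2},\qquad\tau=\frac{6\Gamma H}{\sqrt\lambda},\qquad\delta_\ell=\frac{2^{-\ell}H}{\Gamma R},\qquad L=\lceil\log_22N\rceil.$$

**Data and weights** We suppress the round index, and often $h$. Let $\mathcal P^\ell_h$ and $\mathcal C^\ell_h$ be the uploaded planning and certification samples $(s_i,a_i,r_i,z_i,s_i')$ of level $\ell$ at step $h$. Note that $\mathcal C^0_h=\emptyset$. With $\phi_i=\phi(s_i,a_i)$, define
$$\Lambda^\ell=\lambda\mathbf I+\sum_{\mathcal P^\ell}\omega_i\phi_i\phi_i^\top,\quad\Sigma^\ell=\lambda\mathbf I+\sum_{\mathcal P^\ell}\tilde\omega_i\phi_i\phi_i^\top,\quad\mathbf W^\ell=\lambda\mathbf I+\sum_{\mathcal P^0\cup\mathcal C^\ell}\omega_i\phi_i\phi_i^\top,$$
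$$e^\ell=\|\phi\|_{(\Lambda^\ell)^{-1}},\qquad y^\ell=\sqrt\Gamma\,\|\phi\|_{(\Sigma^\ell)^{-1}},\qquad b^\ell=\beta\|\phi\|_{(\mathbf W^\ell)^{-1}}.$$
For each of these matrices $\mathbf G$, let $\mathrm{Reg}_{\mathbf G}[Y_i]$ be the ridge prediction with the corresponding samples and weights. For example, $\mathrm{Reg}_{\Lambda^\ell}[Y_i]=\phi^\top(\Lambda^\ell)^{-1}\sum_{\mathcal P^\ell}\omega_i\phi_iY_i$.

The weights of a level-$\ell$ sample are fixed when it is collected:
$$\omega_i^{-1}=v^\ell_h(s_i,a_i)+\tau\|\phi_i\|_{(\Lambda^\ell)^{-1}},\qquad\tilde\omega_i^{-1}=\psi^2+\tau\|\phi_i\|_{(\Sigma^\ell)^{-1}}.\tag{3.1}$$
Here $v^\ell_h\ge\psi^2\ge1$ is defined below. At that time and all later times,
$$\omega_i\|\phi_i\|_{(\Lambda^\ell)^{-1}}\le\frac1\tau\le\frac1{6\Gamma R},\qquad\omega_i\|\phi_i\|^2_{(\Lambda^\ell)^{-1}}\le\frac1{6\Gamma H},\tag{3.2}$$
and likewise for $\tilde\omega_i$ and $\Sigma^\ell$.

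**Certifier** For $h=H,\dots,1$, compute
$$\begin{aligned}\hat Q^\ell_h&=\big[\mathrm{Reg}_{\mathbf W^\ell}[r_i+\hat V^\ell_{h+1}(s_i')]\big]_{[0,H-h+1]},&\bar c^\ell_h&=\min\{c^{\max},\mathrm{Reg}_{\mathbf W^\ell}[z_i]+b^\ell\},\\\hat V^\ell_h&=\mathrm{LP}(\hat Q^\ell_h,\bar c^\ell_h),&g^\ell_h&=\hat V^\ell_h-\hat Q^\ell_h.\end{aligned}\tag{3.3}$$

**Planner** Set $g^{-1}=0$, $\bar c^{-1}=c^{\max}$ and $D^0_h=R$. For $\ell\ge1$, let $D^\ell_h=D_h$ be the pointwise minimum of all versions of $U^0_h$ so far, including the current one. Write $\hat{\mathbb P}^\ell f=[\mathrm{Reg}_{\Lambda^\ell}[f(s_i')]]_{[0,R]}$, and compute
$$\begin{aligned}B^\ell_h&=85\beta e^\ell+2D^\ell_hy^\ell/H,\qquad\tilde c^\ell_h=\min\{\bar c^{\ell-1}_h,\mathrm{Reg}_{\Sigma^\ell}[z_i]+y^\ell\},\\U^\ell_h&=\min\big\{D^\ell_h,\ \mathrm{LP}(B^\ell_h-g^{\ell-1}_h+\hat{\mathbb P}^\ell U^\ell_{h+1},\ \tilde c^\ell_h)\big\}.\end{aligned}\tag{3.4}$$
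The policy $\pi^\ell$ plays a maximizer of this program. We always have $0\le U^\ell_h\le R$: for $\ell\ge1$, the maximizer defining $\hat V_h^{\ell-1}$ is feasible and has $g^{\ell-1}_h=0$.

Finally, let $v^0_h=\Gamma(\psi^2+R^2)$ and $\bar e=\min\{R,7e^0\}$. For $\ell\ge1$, let $v^\ell_h=v_h$, where
$$v_h=\psi^2+2\Big(\hat{\mathbb P}^0(\hat V^0_{h+1})^2-[\hat{\mathbb P}^0\hat V^0_{h+1}]_{[0,H]}^2\Big)_++3\Gamma R\big(\hat{\mathbb P}^0U^0_{h+1}+2\bar e\big).\tag{3.5}$$

**Communication cost** The *leverage* of a level-$\ell$ episode is
$$\chi=\sum_h\Big(\omega_h\|\phi_h\|^2_{(\Lambda^\ell_h)^{-1}}+\tilde\omega_h\|\phi_h\|^2_{(\Sigma^\ell_h)^{-1}}\Big)\le1.$$
The counter is $n^\ell_m=\lfloor M\sum\chi\rfloor$, where the sum runs over agent $m$'s level-$\ell$ planning episodes that await upload. This is thresholded counting in the style of Keralapura et al. (2006).

If a round ends without a level-$\ell$ upload, the total pending planning leverage of that level is below $2$. At an upload it is at least $1$, so $\prod_h\det\Lambda^\ell_h\det\Sigma^\ell_h$ at least doubles. Each level therefore uploads at most $J=2dH\log_2(1+N/\lambda)$ times, with at most $2M$ counter reports between uploads. In total there are $\tilde O(dH)$ synchronizations and $\tilde O(dHM)$ messages. Uploads contain raw transitions.

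All computations are ridge regressions or linear programs over $|\mathcal A|$ variables, so the running time is polynomial in $d,H,|\mathcal A|,N$.

## 4. Theoretical Analysis

**Assumption 4.1 (Noise)** Given $(h,s,a)$, the pair $(z,s')$ is drawn afresh. In the original units, $\epsilon$ is centered and $\sigma$-sub-Gaussian.

**Assumption 4.2 (Boundedness)** We have $\|\phi\|\le1$. The vectors $\theta_h$, $\gamma_h$ (in the original units) and $|\mu_h|(\mathcal S)$ have norm at most $\sqrt d$, where $|\mu_h|$ is the coordinatewise total variation.

**Theorem 4.3 (Regret of Scale-LSVI)** *Under Definition 3.1 and Assumptions 3.2, 4.1 and 4.2, with probability at least $1-p$, Algorithm 1 is $\mathcal S_0$-safe and*
$$\mathrm{Regret}(K)=\tilde O\Big(\sqrt{d\,d_rH^3MK}+\frac{\sigma H^2}\Delta\sqrt{d\,d_cMK}+HM\min\{K,dH\}+\Xi\Big),$$
*where $\Xi=d^8H^9(1+\sigma)^2/\Delta^2$.*

**Theorem 4.4 (Lower bound)** *Let $d,A\ge3$, $H\ge4$, $\Delta\le1/2$ and $MK\ge d^2H^2(1+\sigma/\Delta)^2$. Consider the instances with $|\mathcal A|\le A$ and $|\mathcal S_0|\le S$, and define $d_r,d_c$ from $A$ and $S$. Suppose an algorithm is $\mathcal S_0$-safe with probability at least $0.9$ on each of them. Even if all data are shared after every round, some instance has*
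$$\mathbb E[\mathrm{Regret}(K)_+]=\tilde\Omega\Big(\sqrt{d\,d_rH^3MK}+\frac{\sigma H^2}\Delta\sqrt{d\,d_cMK}+HM\min\{K,dH\}\Big).$$

**Remark 4.5** With $p=1/(10HN)$, the two theorems match whenever $MK\ge\Xi^2$, for any ratio of $M$ to $K$. For constant $\sigma$, the $\sqrt{MK}$ term improves on Hsu and Pajic (2025) by a factor $dH/\sqrt{d_c}$. Regret per agent falls as $1/\sqrt M$ until $M$ is of order $\frac Kd\big(\frac{d_r}H+\frac{\sigma^2d_c}{\Delta^2}\big)$, and no algorithm extends this range by more than logarithmic factors. We claim no improvement where $\Xi$ dominates.

Write $\partial_if=f(s_i')-\mathbb P_hf(s_i,a_i)$. Each of our regressions has responses $\langle\phi_i,\mathbf w\rangle+\nu_i$ with $\sqrt\lambda\|\mathbf w\|\le1$, where $\nu_i$ is $\epsilon_i$ or some $\partial_if$. Its error at $\phi$ is therefore at most
$$\|\phi\|_{\mathbf G^{-1}}\Big(1+\Big|\sum_i\omega_i\langle\mathbf u,\phi_i\rangle\nu_i\Big|\Big),\qquad\mathbf u=\frac{\mathbf G^{-1}\phi}{\|\phi\|_{\mathbf G^{-1}}},\quad\|\mathbf u\|_{\mathbf G}=1,\tag{4.1}$$
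with $\tilde\omega_i$ in place of $\omega_i$ when $\mathbf G=\Sigma^\ell$.

To describe the independence structure, give each $(\ell,m,k)$ its own coin and one trajectory seed per label, all independent. Let $\mathcal H_\ell$ be generated by the coins and seeds of all levels below $\ell$. Let $\mathcal H'_\ell$ also include the coins and planning seeds of level $\ell$. Since the initial states are fixed, induction on the round gives two facts.

- **(I1)** Everything computed by levels below $\ell$, in every round, is $\mathcal H_\ell$-measurable.
- **(I2)** The set of level-$\ell$ episodes, their labels, policies and weight functions, and the level-$\ell$ upload times are $\mathcal H'_\ell$-measurable. Given $\mathcal H'_\ell$, the level-$\ell$ certification episodes are independent runs of fixed policies.

**Lemma 4.6 (Uniform concentration)** *With probability at least $1-p/4$, the following hold in every round, for all $\ell$ and $h$.*

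*(a) $\mathbf W^\ell\succeq\Lambda^\ell/4$, and hence $b^\ell\le2\beta e^\ell$.*

*(b) $|\mathrm{Reg}_{\Sigma^\ell}[z_i]-c_h|\le y^\ell$ everywhere, and $\|\sum_{\mathcal P^0}\omega_i\phi_i\epsilon_i\|_{(\Lambda^0)^{-1}}\le1$.*

*(c) Let $I$ be $\mathcal P^\ell_h$ or $\mathcal C^\ell_h$. Let $f$ be $U^\ell_{h+1}$, or one of $\hat V^j_{h+1}$, $(\hat V^j_{h+1})^2$, $\hat V^j_{h+1}-V^*_{h+1}$ for any level $j$. Suppose $\omega_i\mathbb V_hf(s_i,a_i)\le1/\Gamma$ on $I$. Then $|\sum_I\omega_i\langle\mathbf u,\phi_i\rangle\partial_if|\le6$ whenever $\|\mathbf u\|_{\Lambda^\ell}\le2$ and $\sum_I\omega_i\langle\mathbf u,\phi_i\rangle^2\le1$.*

*Proof.* Order episodes by $(k,m)$, so that the uploaded data of each level form a prefix. "Polynomial" means polynomial in $e^\iota$ and $C_0$. All nets have sufficiently fine inverse-polynomial mesh.

(a) This is trivial for $\ell=0$. For $\ell\ge1$, fix $\mathbf u$ and put $t_i=\min\{1,\Gamma\omega_i\langle\mathbf u,\phi_i\rangle^2\}$. The label is a fair coin that does not affect the law of the episode, and $e^{t/4}+e^{-t/2}\le2$ on $[0,1]$. So $\exp(\frac14\sum_{\mathcal P^\ell}t_i-\frac12\sum_{\mathcal C^\ell}t_i)$ is a supermartingale.

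Apply Ville's inequality on a net of $\{\|\mathbf u\|\le\lambda^{-1/2}\}$. This gives $\sum_{\mathcal P^\ell}t_i\le2\sum_{\mathcal C^\ell}t_i+\Gamma/2$ throughout that ball. If $\|\mathbf u\|_{\Lambda^\ell}=1$, the truncation is inactive by (3.2). Hence $1\le2\|\mathbf u\|^2_{\mathbf W^\ell}+1/2$.

(b) We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $\|\mathbf x_i\|\le1$ and conditionally $\varsigma$-sub-Gaussian $\nu_i$, with probability $1-p'$, every prefix of at most $N$ terms satisfies
$$\Big\|\sum\mathbf x_i\nu_i\Big\|^2_{(\lambda\mathbf I+\sum\mathbf x_i\mathbf x_i^\top)^{-1}}\le\varsigma^2\big(d\log(1+N/\lambda)+2\log(1/p')\big).$$
Multiply features and noise by the square root of the weight. Then $\varsigma=1$ is valid for $\tilde\omega_i$, and $\varsigma=\Gamma^{-1/2}$ is valid for $\omega_i$ at level 0. Both claims follow, using (4.1).

(c) With probability $1-p/20$, all cost noises are polynomially bounded. Then so are all regression coefficients. The function $\hat V^j_{h+1}$ is determined by two vectors and one matrix. By (I1), given $\mathcal H_\ell$, the function $U^\ell_{h+1}$ is determined by the round index, two vectors and two matrices. Proposition 3.3 and the inequality $|\|\phi\|_{\mathbf G}-\|\phi\|_{\mathbf G'}|\le\|\mathbf G-\mathbf G'\|^{1/2}$ give an $\mathcal H_\ell$-measurable net of pairs $(\mathbf u',f')$. Its log-size is $O(d^2(\iota+\log C_0))$, and $|f'|\le R$.

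For each net point, define
$$\zeta_i=\omega_i\langle\mathbf u',\phi_i\rangle\,\partial_if'\cdot\mathbf 1\big\{\omega_i|\langle\mathbf u',\phi_i\rangle|\le3/\tau,\ \omega_i\mathbb V_hf'(s_i,a_i)\le2/\Gamma\big\}.$$
Given $\mathcal H_\ell$, these are martingale differences, and $|\zeta_i|\le1/\Gamma$. Thus $\exp(\pm\Gamma\sum\zeta_i-\Gamma^2\sum\mathrm{Var}_i\zeta_i)$ are supermartingales, where $\mathrm{Var}_i$ is the conditional variance. For large $C_0$, a union bound gives $|\sum\zeta_i|\le\Gamma\sum\mathrm{Var}_i\zeta_i+1$ for all prefixes and net points.

At the net point nearest to $(\mathbf u,f)$, all indicators equal one, by (3.2) and the hypothesis. Also $\sum\mathrm{Var}_i\zeta_i\le4/\Gamma$. The sum is therefore at most $5$ in absolute value, and discretization adds at most $1$. ∎

The sharper bounds hold only at most states. For $\mathbf u$ as in (4.1), with $\mathbf G=\mathbf W^\ell$ and $\phi=\phi(s,a)$, define
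$$S^V(s,a)=\sum_{\mathcal C^\ell_h}\omega_i\langle\mathbf u,\phi_i\rangle\partial_iV^*_{h+1},\qquad S^c(s,a)=\sum_{\mathcal C^\ell_h}\omega_i\langle\mathbf u,\phi_i\rangle\epsilon_i.$$
Call $\mathcal C^\ell_h$ *regular* if $\mathbf W^\ell\succeq\Lambda^\ell/4$ and $\omega_i\mathbb V_hV^*_{h+1}(s_i,a_i)\le1$ on it. Let $\mathcal B_h$ be the set of states at which $\max\{|S^V|,|S^c|\}>\beta/2$ for some action, round and regular $\mathcal C^\ell_h$. Put $\eta=p\,(10dHN\Gamma R\psi)^{-4}$.

**Lemma 4.7 (Exceptional states)** *With probability at least $1-p/4$, no initial state lies in $\mathcal B_1$, every $(h,s,a)$ has $\mathbb P_h(\mathcal B_{h+1}|s,a)\le\eta$, and $|S^c|\le\beta/2$ always holds on $\mathcal S_0\times\mathcal A$.*

*Proof.* Fix a round, a level, a step $h$ and a state $s$. Condition on $\mathcal H'_\ell$ and on the pairs $(s_i,a_i)$ in $\mathcal C^\ell_h$. By (I2), this fixes the weights, the matrices and regularity, while the pairs $(z_i,s_i')$ remain independent with their true laws.

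Fix $\mathbf u$ with $\|\mathbf u\|_{\mathbf W^\ell}=1$. Under regularity, the first sum has variance at most $1$, and its terms are bounded by $1/\Gamma$ by (3.2). Bernstein's inequality bounds it by $3\sqrt{C_0d_r\iota}\le\beta/4$, except with probability $2e^{-C_0d_r\iota}$. The second sum is sub-Gaussian with variance proxy $d_r/d_c$. It exceeds $\beta/4$ in absolute value with probability at most $2e^{-C_0d_c\iota}$.

For the first sum, take a union bound over the $2^{d_r}$ actions if $d_r<d$. Otherwise use a $\frac12$-net of $5^d$ directions, which costs a factor $2$. Treat the second sum in the same way over $(\mathcal S_0\cup\{s\})\times\mathcal A$. After a union bound over rounds, levels and steps, $\Pr(s\in\mathcal B_h)\le\eta^2$, and the claim on $\mathcal S_0$ fails with probability at most $\eta^2$.

Every $\mathbb P_h(\cdot|s,a)$ is dominated by the fixed measure $\sum_j|\mu^j_h|$, whose mass is at most $d$. Apply Fubini's theorem and Markov's inequality to these measures and to the counting measure on initial states. The corresponding exceptional sets all have measure at most $\eta$, except with probability $H(d+N)\eta$. ∎

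The next three lemmas assume the events of Lemmas 4.6 and 4.7. Expectations $\mathbb E_\pi$ are over a fresh trajectory, with all estimates held fixed. Define
$$\bar b^\ell(s,\rho)=\min\{H,b^\ell(s,\rho)\},\qquad x^\ell(s,\rho)=\min\{H,(\bar c^\ell(s,\rho)-\vartheta)_+\}\quad(\ell\ge0),$$
$$Y^\ell_h(s)=\max_{\rho\text{ safe}}(\bar b^\ell+\mathbb P_hY^\ell_{h+1})(s,\rho),$$
and set $x^{-1}=0$. Proposition 3.3 gives $g^\ell+x^\ell\ge0$. Since $\langle\phi,\mu_h(\mathcal S)\rangle=1$, we have $\|\phi\|\ge d^{-1/2}$, and so $\bar b^\ell\ge(2dN)^{-1/2}\ge H\eta$.

**Lemma 4.8 (Optimism of the planner)** *For every level $\ell$, state $s$ and $\pi\in\Pi^{\rm safe}$, with trajectories started at $s$,*
$$U^\ell_1(s)\le\mathbb E_{\pi^\ell}\sum_h(2B^\ell_h-g^{\ell-1}_h),\tag{4.2}$$
$$U^\ell_1(s)\ge\mathbb E_\pi\sum_h(42\bar b^\ell-g^{\ell-1}-2x^{\ell-1})(s_h,\pi_h(s_h)).\tag{4.3}$$
*Moreover, $D_h\ge42Y^\ell_h$, and both $\mathbb E_\pi U^0_h(s_h)$ and $\mathbb E_\pi\bar e(s_h,a_h)$ are at most $U^0_1(s)$.*

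*Proof.* At level 0, the variance condition of Lemma 4.6(c) holds by the choice of $v^0$. By (4.1),
$$|\hat{\mathbb P}^0f-\mathbb P_hf|\le\bar e\quad\text{for }f\in\{U^0_{h+1},\hat V^0_{h+1},(\hat V^0_{h+1})^2\}.\tag{4.4}$$
In particular, $v_h\ge\Gamma\,\mathbb P_h(U^0_{h+1})^2$. For $\ell\ge1$, the function $U^\ell_{h+1}$ lies between $0$ and every earlier version of $U^0_{h+1}$. So it also meets the variance condition. Thus $|\hat{\mathbb P}^\ell U^\ell_{h+1}-\mathbb P_hU^\ell_{h+1}|\le7e^\ell$ at every level. Unrolling (3.4) gives (4.2).

Let $\rho$ be safe at $s$, let $q$ be the objective in (3.4), and put
$$T=(42b^\ell-g^{\ell-1}+\mathbb P_hU^\ell_{h+1})(s,\rho).$$
Lemma 4.6(b) gives $x:=(\tilde c^\ell(s,\rho)-\vartheta)_+\le2y^\ell(s,\rho)$. With Lemma 4.6(a), this yields $q(s,\rho)\ge T+D^\ell_h(s)x/H$. The feasible mixture of Proposition 3.3 therefore has value at least
$$(1-\alpha)T+\alpha D^\ell_h(s)+\alpha q(s,a_0(s)).$$
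The last term is nonnegative at level 0. At other levels it is at least $-\alpha H\ge-x^{\ell-1}(s,\rho)$. Hence
$$U^\ell_h(s)\ge\min\{D^\ell_h(s),T\}-x^{\ell-1}(s,\rho).\tag{4.5}$$

At level 0, (4.5) shows that $U^0_h(s)$ dominates both $\mathbb P_hU^0_{h+1}(s,\rho)$ and $\bar e(s,\rho)$. This proves the two expectation bounds. Since $42Y^0_h\le R$, induction also gives $U^0_h\ge42Y^0_h$. The width $b^0$ decreases over time and $b^\ell\le b^0$, so $D_h\ge42Y^\ell_h$.

Finally, let $F_h(s)$ be the right side of (4.3) started at step $h$. Since $g^{\ell-1}+x^{\ell-1}\ge0$,
$$F_h(s)+x^{\ell-1}(s,\pi_h(s))\le42Y^\ell_h(s)\le D^\ell_h(s).$$
If $F_{h+1}\le U^\ell_{h+1}$, the left side is also at most $T$ for $\rho=\pi_h(s)$. Then (4.5) gives $F_h\le U^\ell_h$, and (4.3) follows by induction. ∎

**Lemma 4.9 (Accuracy of the certifier)** *For $s\notin\mathcal B_h$, and for every $s$ when $\ell=0$,*
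$$c_h\le\bar c^\ell_h\le c_h+2b^\ell,\qquad|\hat Q^\ell_h-r_h-\mathbb P_h\hat V^\ell_{h+1}|\le b^\ell,\qquad|\hat V^\ell_h-V^*_h|\le4Y^\ell_h.\tag{4.6}$$
*The first claim also holds on $\mathcal S_0$. Furthermore, at every state and action,*
$$\psi^2+\mathbb V_hV^*_{h+1}+\Gamma\,\mathbb P_h(U^0_{h+1})^2\le v_h\le\psi^2+4\mathbb V_hV^*_{h+1}+10\Gamma R(\mathbb P_hU^0_{h+1}+\bar e).\tag{4.7}$$

*Proof.* We first prove (4.6) for $\ell=0$, and for $\ell\ge1$ assuming that (4.7) holds in all rounds. In the first case $\mathcal C^\ell_h$ is empty and no state needs to be excluded. In the second case $\mathcal C^\ell_h$ is regular.

By (4.1) and Lemma 4.6(b), the cost error is at most $(2+\beta/2)\|\phi\|_{(\mathbf W^\ell)^{-1}}\le b^\ell$. This proves the first claim.

The other two follow by backward induction. Put $f=\hat V^\ell_{h+1}-V^*_{h+1}$. The induction hypothesis and Lemmas 4.7 and 4.8 give $\mathbb V_hf\le\mathbb P_hD_{h+1}^2+H^2\eta$. By (4.7), $f$ meets the variance condition on $\mathcal C^\ell_h$.

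Split the noise sum in (4.1) into three parts. The part of $\hat V^\ell_{h+1}$ on $\mathcal P^0_h$ and the part of $f$ on $\mathcal C^\ell_h$ are each at most $6$, by Lemma 4.6(a,c). The remaining part is $S^V$, which is at most $\beta/2$. Since $13+\beta/2\le\beta$ and clipping cannot increase the error, the second claim follows. Consequently,
$$|(\hat Q^\ell_h-Q^*_h)(s,\rho)|\le(\bar b^\ell+4\mathbb P_hY^\ell_{h+1})(s,\rho)+H\eta.$$
The maximizer defining $\hat V^\ell_h(s)$ is safe. Evaluating there gives $\hat V^\ell_h-V^*_h\le4Y^\ell_h$. For the reverse inequality, evaluate at $\pi^*_h(s)$ and use Proposition 3.3, which adds $x^\ell\le2\bar b^\ell$.

It remains to derive (4.7) from the case $\ell=0$. By (4.4), the variance estimate in (3.5) is within $3H\bar e$ of $\mathbb V_h\hat V^0_{h+1}$. Also $|\hat V^0_{h+1}-V^*_{h+1}|\le U^0_{h+1}$. So each of $\mathbb V_h\hat V^0_{h+1}$ and $\mathbb V_hV^*_{h+1}$ is at most twice the other plus $2\mathbb P_h(U^0_{h+1})^2$. Substitute these bounds and (4.4) into (3.5), and use $(U^0)^2\le RU^0$. ∎

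By Lemmas 4.6(b) and 4.9, every $\pi^\ell$ is safe on $\mathcal S_0$ and outside $\mathcal B_h$. For a policy $\pi$, let $\pi^\circ$ play $a_0$ on $\mathcal B_h$ and follow $\pi$ elsewhere. From any of the initial states, the two trajectory laws differ by at most $H\eta$ in total variation.

**Lemma 4.10 (Regret of one episode)** *Consider an episode with initial state $s$ and level $\ell$, and let $Z=\mathbb E_{\pi^\ell}\sum_hB^\ell_h$. If $\ell=0$, then $\delta_0\le2Z$. If $\ell\ge1$, then*
$$V^*_1(s)-V_1^{\pi^\ell}(s)\le4Z+\frac3N,\qquad\mathbb E_{\pi^\ell}\sum_hv_h\le30H\psi^2,\qquad\mathbb E_{\pi^\ell}\sum_hD_h^2\le\frac{2H^2}\Gamma.$$

*Proof.* The claim for $\ell=0$ follows from (4.2). Let $\ell\ge1$. Write $G(\pi)=V^*_1(s)-V^\pi_1(s)$ and $X^j(\pi)=\mathbb E_\pi\sum_h\bar b^j(s_h,\pi_h(s_h))$. We show by induction on $j<\ell$ that
$$X^j(\pi)\le\frac{G(\pi)+\delta_j}{14}\quad\text{for all }\pi\in\Pi^{\rm safe}.\tag{4.8}$$
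For $j=0$, this follows from (4.3) and $U^0_1(s)\le\delta_0$.

Suppose (4.8) holds for $j$. Telescope $\hat V^j$ along the trajectory and apply (4.6). Exceptional states contribute at most $H^2\eta\le X^j(\pi)$, so for safe $\pi$,
$$\Big|\mathbb E_\pi\sum_hg^j-\big(\hat V^j_1-V^\pi_1\big)(s)\Big|\le2X^j(\pi),\qquad\mathbb E_\pi\sum_hx^j\le3X^j(\pi).$$

Taking $\pi=\pi^*$ and using $g^j+x^j\ge0$ gives $(\hat V^j_1-V^*_1)(s)\ge-5\delta_j/14$. Next, let $\hat\pi$ be the certifier's greedy policy. Then $\hat\pi^\circ$ is safe and has $\mathbb E_{\hat\pi^\circ}\sum_hg^j\le H^2\eta$. Therefore
$$(\hat V^j_1-V^*_1)(s)\le3X^j(\hat\pi^\circ)-G(\hat\pi^\circ)\le3\delta_j/14.$$
Substituting these two bounds back, and using $\delta_j=2\delta_{j+1}$, we get
$$\mathbb E_\pi\sum_hg^j\ge\frac{G(\pi)}2-\delta_{j+1},\qquad\mathbb E_\pi\sum_h(g^j+2x^j)\le2G(\pi)+2\delta_{j+1}.\tag{4.9}$$
If $j+1<\ell$, then $U^{j+1}_1(s)\le\delta_{j+1}$. Now (4.3) and (4.9) give $42X^{j+1}(\pi)\le3(G(\pi)+\delta_{j+1})$, which completes the induction.

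Apply the first inequality of (4.9) with $j=\ell-1$ to $(\pi^\ell)^\circ$, pass to $\pi^\ell$, and use (4.2):
$$G(\pi^\ell)\le2\mathbb E_{\pi^\ell}\sum_hg^{\ell-1}+2\delta_\ell+5H^3\eta\le4Z+2(\delta_\ell-U^\ell_1(s))+\frac1N.$$
The bracket is negative if $\ell<L$, and at most $1/N$ if $\ell=L$. This proves the regret bound.

For safe $\pi$, we have $V^*_h(s_h)\ge\mathbb P_hV^*_{h+1}(s_h,\pi_h(s_h))\ge0$. Jensen's inequality and telescoping give
$$\mathbb E_\pi\sum_h\mathbb V_hV^*_{h+1}\le\mathbb E_\pi\sum_h\Big[V^*_h(s_h)^2-\big(\mathbb P_hV^*_{h+1}(s_h,\pi_h(s_h))\big)^2\Big]\le2HV^*_1(s)\le2H^2.$$
Since $U^0_1(s)\le\delta_0$, Lemma 4.8 and (4.7) yield $\mathbb E_\pi\sum_hv_h\le H\psi^2+28H^2$ and $\mathbb E_\pi\sum_hD_h^2\le HR\delta_0=H^2/\Gamma$. Passing from $(\pi^\ell)^\circ$ to $\pi^\ell$ adds at most $1$ and $H^2/\Gamma$ respectively, by the choice of $\eta$. ∎

**Lemma 4.11 (Leverage control via communication)** *With probability at least $1-p/4$, each level has a set of $\tilde O(dH)$ "heavy" rounds such that its episodes in all other rounds satisfy $\sum\mathbb E_{\pi^\ell}\chi=\tilde O(dH)$.*

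*Proof.* Let $T_k$ be the total leverage of the level's planning episodes in round $k$. Let $\bar T_k$ be its mean given the earlier rounds and the current initial states. The upload rule gives $\sum_k\min\{1,T_k\}\le3(J+1)$.

The agents' contributions are conditionally independent and lie in $[0,1]$, where $e^{-t}\le1-t/2$. Hence $A_k=1-e^{-T_k}\le\min\{1,T_k\}$ has conditional mean
$$\bar A_k\ge1-e^{-\bar T_k/2}\ge\min\{1,\bar T_k\}/4.$$
The process $\exp\sum_k(\bar A_k/2-A_k)$ is a supermartingale. So, with the stated probability, every level satisfies
$$\sum_k\min\{1,\bar T_k\}\le24(J+1)+8\log\frac{4(L+1)}p.$$
Call round $k$ heavy if $\bar T_k>1$. The claim follows because each episode is a planning episode with probability at least $1/2$. ∎

### 4.1. Proof of Theorem 4.3

*Safety.* We have already shown safety on $\mathcal S_0$. On the events of Lemmas 4.6 and 4.7, each executed policy reaches a state where it is unsafe with probability at most $H\eta$. Whether a policy has this property is determined before its episode starts. So the probability that those events hold and a violation occurs is at most $NH\eta\le p/4$. Including Lemma 4.11, the total failure probability is at most $p$.

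*Regret.* Rounds that are heavy for some level cost $\tilde O(HM\min\{K,dH\})$ in total. Fix a level, and let $\sum'$ run over its episodes in the remaining rounds.

Write $t=\omega(e^\ell)^2$ for the first leverage term at one step. By (3.1), $(e^\ell)^2=t(v^\ell+\tau e^\ell)$, so $e^\ell\le\sqrt{tv^\ell}+\tau t$. Similarly, the second leverage term $\tilde t$ gives $y^\ell\le\sqrt\Gamma(\psi\sqrt{\tilde t}+\tau\tilde t)$. Cauchy–Schwarz and Lemma 4.11 give
$$\sum\nolimits'Z=\tilde O\left(\beta\sqrt{dH\sum\nolimits'\mathbb E_{\pi^\ell}\sum_hv^\ell_h}+\frac\psi H\sqrt{\Gamma dH\sum\nolimits'\mathbb E_{\pi^\ell}\sum_h(D^\ell_h)^2}+\frac{d^{9/2}H^5}\Delta\right).\tag{4.10}$$
The last term bounds $(\beta+\sqrt\Gamma R/H)\tau dH$.

For $\ell\ge1$, Lemma 4.10 and (4.10) bound the level's regret by $\tilde O(H\psi\sqrt{d\,d_rN}+\Xi)$. The definition of $\psi$ gives
$$H\psi\sqrt{d\,d_rN}\le\sqrt{d\,d_rH^3N}+\frac{\sigma H^2}\Delta\sqrt{d\,d_cN}.$$

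Suppose level 0 has $n$ remaining episodes. Substituting $v^0$ and $D^0=R$ into (4.10) gives
$$n\delta_0=\tilde O\big(d^2H^3(1+\sigma/\Delta)\sqrt n+d^{9/2}H^5/\Delta\big).$$
Since $1/\delta_0=\tilde O(d^2H)$, these episodes cost at most $Hn=\tilde O(\Xi)$. Summing over the $L+1$ levels proves the theorem. ∎

**Remark 4.12 (Adaptive initial states)** If the initial states may depend on earlier rounds, Theorem 4.3 holds with $d_r=d_c=d$ and a larger polynomial $\Xi$. Take $\Gamma=C_0d^3H\iota^2$. Only two steps used (I1) and (I2).

- In Lemma 4.6(c), do not condition. Instead, also cover the parameters of $g^{\ell-1}$, $\bar c^{\ell-1}$ and the at most $J+1$ versions of $U^0$. The new $\Gamma$ dominates the resulting log-size.
- Lemma 4.7 holds with empty $\mathcal B_h$. The inequality quoted in Lemma 4.6(b) bounds $S^c$. The proof of Lemma 4.6(c) bounds $S^V$, with $f=V^*_{h+1}$, variance cutoff $2$ in place of $2/\Gamma$, and exponent $\sqrt{d\iota}$ in place of $\Gamma$.

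Some loss in $d$ is unavoidable against adaptive contexts, even in linear bandits (Jin, 2026).

### 4.2. Proof of Theorem 4.4

We return to the original units, with $\vartheta=1/2$ and noise $\mathcal N(0,\sigma^2)$. It suffices to force each term on a separate instance. The first family follows the hypercube pattern of Zhou et al. (2021). The last is a combination lock, as in Huang et al. (2022).

**Common construction** Given $q\le(d-1)/2$, let $n=\lfloor(d-1)/(2q)\rfloor$, so that $nq\asymp d$. Take coordinate vectors $\mathbf e_\dagger$ and $\mathbf e_{j,i,\pm}$ for $j\in[n]$ and $i\in[q]$. For $x\in\{\pm1\}^q$, set $\varphi(j,x)=\frac1q\sum_i\mathbf e_{j,i,x_i}$.

There is one dead state. All its actions, and the action $a_0$ at any state, have feature $\mathbf e_\dagger$. This feature gives reward $0$, has cost $\frac12-\Delta$, and leads to the dead state. The features $\varphi(j,x)$ give reward $1$.

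Draw independent uniform vectors $\xi_{h,j}\in\{\pm1\}^q$. The normalized Hamming distance $\mathrm{dist}(x,\xi_{h,j})$ is linear in $\varphi(j,x)$. In every family, each coordinate in use has reward and cost in $[0,1]$ and a probability measure as its transition, so Assumption 4.2 holds.

In the first three families, episodes start at a fixed live state, and survivors move to a uniformly random live state. Let $I=\{2,\dots,\lfloor H/2\rfloor\}$, so $|I|\ge H/5$. The assumption on $MK$ ensures $\zeta H\le1/20$ for each $\zeta$ below.

**Dynamics and safety at visited states** The live states are $j\in[n]$. The actions are $a_0$ and $x\in\{\pm1\}^q$, with feature $\varphi(j,x)$. Take the largest admissible $q$ with $2^q<A$, so $q\asymp d_r$.

- *Family 1.* Action $x$ has cost $0$ and kills with probability $p_0+\zeta\,\mathrm{dist}(x,\xi_{h,j})$. Here $p_0=\frac1{10H}$ and $\zeta=\frac q{20}\sqrt{\frac n{HN}}$.
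- *Family 2.* Action $x$ never kills, so $p_0=0$. Its cost is $\frac12+\zeta\Delta\,\mathrm{dist}(x,\xi_{h,j})$, where $\zeta=\frac{q\sigma}{20\Delta}\sqrt{\frac nN}$.

In both families, playing $\xi_{h,j}$ is safe and is optimal among all policies. Define a policy's *error* at $(h,j)$ as the expected distance of its action from $\xi_{h,j}$, counting $a_0$ as distance $1$.

For $h\in I$, the pair $(h,j)$ has at most $N/n$ visits in expectation. Flipping one sign of $\xi_{h,j}$ contributes KL divergence at most $20H(\zeta/q)^2$ per visit in Family 1, and $(\zeta\Delta/q)^2/(2\sigma^2)$ in Family 2. The total is at most $1/20$. By Pinsker's inequality, the expected error in every episode is at least $0.4$.

The death probability exceeds $p_0$ by at least $\zeta/2$ times the error. In Family 1 this always holds. In Family 2 it holds for every safe $\rho$, since safety means $\rho(a_0)\ge\zeta\sum_x\rho(x)\,\mathrm{dist}(x,\xi_{h,j})$.

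Let $\mathcal D$ be the expected sum of these excess probabilities over all live visits at steps $h\le H/2$. At any $h\in I$, the expected number of dead episodes is at most $N/20+\mathcal D$. A live state is uniform, and the run is unsafe with probability at most $0.1$. Therefore
$$\mathcal D\ge\frac{\zeta|I|}2\Big(0.4N-0.1N-\frac N{20}-\mathcal D\Big),$$
so $\mathcal D=\Omega(\zeta HN)$. Live states have $V^*_{h+1}\ge0.45H$ for $h\le H/2$. The expected regret is thus at least $0.45H\mathcal D=\Omega(\zeta H^2N)$. This gives $\Omega(\sqrt{d\,d_rH^3N})$ and $\Omega(\sigma H^2\sqrt{d\,d_rN}/\Delta)$.

**Safety at all states** In *Family 3*, the live states are the pairs $(j,x)$, and the actions are $a_0$ and $a_1$. Action $a_1$ has feature $\varphi(j,x)$, never kills, and has the cost of Family 2. Let $\mathcal S_0=\mathcal S$, and take any admissible $q\ge32$ with $d2^q\le S$.

A policy that plays $a_0$ with probability $\alpha_h(j,x)$ is safe exactly when
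$$\alpha_h(j,x)\ge\alpha^*_h(j,x):=\frac{\zeta\,\mathrm{dist}(x,\xi_{h,j})}{1+\zeta\,\mathrm{dist}(x,\xi_{h,j})}.$$
The optimal safe policy attains equality. We have $\alpha_h^*\ge0.9\,\zeta\,\mathrm{dist}(x,\xi_{h,j})$, and $\mathbb E_x\alpha^*_h\le\zeta/2$ for uniform $x$.

Call a triple (episode, $h\in I$, $j$) *bold* if $\mathbb E_x\alpha_h(j,x)\le0.6\zeta$. Let $\mathcal L$ be the set of sign vectors for which $\alpha_h(j,\cdot)$ would be safe. For a bold triple with nonempty $\mathcal L$, we have $\mathbb E_x\max_{\xi\in\mathcal L}\mathrm{dist}(x,\xi)\le2/3$. Replacing $x$ by $-x$ gives $\mathbb E_x\mathrm{dist}(x,\mathcal L)\ge1/3$. McDiarmid's inequality then yields $|\mathcal L|\le2^qe^{-2q/9}$.

Compare with the model in which $a_1$ has constant cost $\frac12+\zeta\Delta/2$ at $(h,j)$. There the history is independent of $\xi_{h,j}$. So the event $E$ that the triple is bold and $\xi_{h,j}\in\mathcal L$ has probability at most $e^{-2q/9}$.

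The environment draws $x$ uniformly, and $\mathbb E_x(\mathrm{dist}(x,\xi)-\frac12)^2=\frac1{4q}$. The KL divergence from the true joint law to the comparison law is therefore at most
$$\frac Nn\cdot\frac{\zeta^2\Delta^2}{8\sigma^2q}=\frac q{3200}.$$
By data processing, the true probability of $E$ is at most $(q/3200+\log2)/(2q/9)\le0.1$. By Markov's inequality, with probability at least $0.7$ the run is safe and at least half of the triples are not bold.

On that event, $\alpha\ge\alpha^*$ everywhere, and each non-bold triple has $\mathbb E_x(\alpha-\alpha^*)\ge0.1\zeta$. A policy's value is $\sum_{h'}\prod_{h\le h'}(1-\bar\alpha_h)$, where $\bar\alpha_h$ is its death probability at step $h$ given survival so far. The optimal products are all at least $1/2$. An episode with a fraction $f$ of non-bold pairs $(h,j)$ thus has regret at least
$$\frac H4\big(1-e^{-0.1\zeta|I|f}\big)=\Omega(\zeta H^2f).$$
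Summing over episodes gives $\Omega(\sigma H^2\sqrt{dqN}/\Delta)$.

Take the largest allowed $q$, or $q=0$ if there is none. Then $d_c=O(d_r+q+\log d)$, so Families 2 and 3 together give the second term.

**Parallel play** In *Family 4*, $q=1$, the live states are $j\in[n]$, and the actions $\pm1$ have cost $0$. Action $\xi_{h,j}$ stays at $j$, and the other sign kills. Let
$$T=\max\Big\{1,\Big\lfloor\frac H{4(\log_2M+3)}\Big\rfloor\Big\}.$$
During the $j$-th block of $T$ rounds, all agents start at $j$.

Call the last step at which any agent has played a sign in state $j$ the *depth*. Given the history, the signs beyond the depth are uniform. Each round therefore increases the depth by at most $\sum_{t\ge0}\min\{1,M2^{-t}\}\le\log_2M+3$ in expectation.

If $T>1$, the depth stays at most $H/2$ throughout the block with probability at least $1/2$, and every return is then at most $H/2$. If $T=1$, each expected return is at most $2$. Since $V^*_1=H$, every episode of the first $n$ blocks has expected regret at least $H/4$. The total is $\Omega(HM\min\{K,dH/\log(2M)\})$.

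In each family, averaging over $\xi$ yields a fixed instance with the claimed regret. ∎

## 5. Conclusion

For sufficiently large $MK$, the minimax regret of safe cooperative learning in linear MDPs is the sum of three costs: learning the dynamics, certifying safety, and acting in parallel. Scale-LSVI attains all three up to logarithmic factors, in polynomial time and with $\tilde O(dH)$ synchronizations. The certification cost depends on where safety is demanded, and demanding it at every state can cost an extra factor $\sqrt d$. It remains open to reduce the additive term $\Xi$, to handle agents with different MDPs, and to reach the same rates without sharing raw transitions.
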